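# Long memory need not restore Nash play in large two-action games

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study the learning rule of Roy (2006), under which players respond logistically to the average payoff each action has earned within a common bounded memory. Take any game with $n\ge 32$ players and two actions each, and any action profile. We show that one can add to each payoff a term depending only on the other players' actions so that, in almost all periods in the long run, all but at most $\lceil\log_2 n\rceil+7$ players follow that profile. The added terms are large and of both signs, but they change no incentive, and no player or action is added. The result holds for all sufficiently large finite cognitive bounds and rationality parameters, with no relation required between the two. In particular, there are many-player Prisoners' Dilemmas in which almost everyone cooperates, in whichever order the two parameters tend to infinity. With infinite memory this cannot happen.

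**Keywords:** bounded logistic quantal response learning, dominated strategies, externalities, long run outcomes.

## 1. Introduction

Think of two towns in which every household decides repeatedly whether to contribute to a common project. Contributing has the same private cost in both, so that free riding is a dominant strategy. The towns differ only in how a household is affected by the choices of the others. They have the same Nash equilibrium, the same correlated equilibrium and the same logit equilibria. Can households who learn from their own experience end up contributing in one town and free riding in the other?

Roy (2006) raised a puzzle of this kind and proposed bounded memory as the answer. His players recall the most recent segment of history whose complexity is at most $\zeta$. They value each action by its average payoff in that segment, and choose by a logistic rule with rationality parameter $\lambda$, following McKelvey and Palfrey (1995) and Mookherjee and Sopher (1997). He argues that in some two-player Prisoners' Dilemmas cooperation prevails as $\lambda\to\infty$ with $\zeta$ fixed. When $\zeta$ also tends to infinity he expects Nash play, as the model then resembles one with infinite memory.

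This expectation is natural. If $\lambda$ is fixed and $\zeta$ is very large, every action appears in memory a great many times. Were choice probabilities to settle down, the averages would be accurate and play would be a quantal response equilibrium. Related payoff-based processes indeed have such equilibria as their rest points (Leslie and Collins, 2005; Cominetti et al., 2010). Nisan and Zerah (2026) identify a broad class of other learning rules that eliminate dominated actions.

Several mechanisms are known to keep dominated actions in use. One is the use of small samples (Osborne and Rubinstein, 1998; Sethi, 2000; Arigapudi et al., 2021). Another is the cycling of evolutionary dynamics (Hofbauer and Sandholm, 2011). One can also select no-regret algorithms that play dominated actions (Piliouras et al., 2026).

Closest to our work is the observation of Hansen et al. (2021) and Banchio and Mantegazza (2022) that correlation between the choices of independent learners biases their payoff estimates. The latter find cooperative cycles in a deterministic approximation to Q-learning. For the stochastic process with a fixed learning rate and vanishing noise, Dolgopolov (2024) shows that logit exploration can select cooperation, while Xu and Zhao (2026) obtain Nash play under uniform exploration. These selection results do not cover a memory that grows at a fixed level of noise.

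We consider Roy's rule, with a common cognitive bound, in games with $n\ge32$ players and two actions each. We show the following.

(i) Given any such game and any action profile, there is a game with the same incentives in which all but at most $\lceil\log_2n\rceil+7$ players follow that profile in almost all periods. The frequency of the other periods is exponentially small in $\lambda$, *uniformly* over all sufficiently large finite $\zeta$, from every initial history and for all beliefs about untried actions.

(ii) Every Prisoners' Dilemma of this size therefore has the same incentives as one in which, with these exceptions, players cooperate, and as another in which they defect.

(iii) With infinite memory, the empirical frequency of a strictly dominated action almost surely has a lower limit that is exponentially small in $\lambda$.

Thus, in large groups, a long finite memory need not approximate an infinite one, and long run behavior cannot be predicted from incentives alone. The externalities we add are large and specially constructed. We do not settle the two-player case.

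The proof builds a travelling wave. Players sit on a ring and take brief turns at leaving the target action. Externalities are timed so that a player earns almost nothing while away from it, and a positive amount on average while using it. Forgetting starts and ends each turn, so both actions always have large samples. We then add payments that are costly to trigger near the wave but which, once too many players are inclined to leave the target, can cheaply start it. The final comparison of costs follows Young (1993) and the radius–coradius method of Ellison (2000). The idea that state-dependent costs of mistakes can select among stable outcomes is due to Bergin and Lipman (1996). Here the rule for mistakes is fixed, and the outcome selected need not be an equilibrium.

Section 2 describes the model and Section 3 constructs the externalities. Section 4 proves the main theorem, which Section 5 applies to arbitrary two-action games and to Prisoners' Dilemmas. Section 6 treats infinite memory. Section 7 discusses the scope of the results and Section 8 concludes.

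## 2. The general environment

There are $n$ players, each with actions $0$ and $1$. Let $A=\{0,1\}^n$, let $u_i:A\to\mathbb R$ be the payoff of player $i$, and let $a(t)$ be the profile played in period $t$.

A *pure externality* is a collection $g=(g_i)$ of payoff functions such that $g_i(a)$ does not depend on $a_i$ (a nonstrategic game in the sense of Candogan et al., 2011). Two games are *strategically equivalent* if they differ by a pure externality. Every unilateral deviation then has the same gain in both.

### 2.1. Memory and perceived payoffs

The complexity of a segment of history is its length, plus the number of distinct profiles in it, minus one. Players remember the longest terminal segment of complexity at most $\zeta$. After the first $\zeta$ periods, its length lies between $\zeta-2^n$ and $\zeta$ and is determined by the last $\zeta$ profiles. We use no other property of it.

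The *perceived payoff* $\pi_i^k(t)$ is the average of $u_i$ over the remembered periods in which $i$ played $k$. If there are none, it is a fixed weighted average of the numbers $u_i(k,a_{-i})$. The weights represent beliefs without experience and are arbitrary. Write
$$\Delta_i(t)=\pi_i^1(t)-\pi_i^0(t).$$

### 2.2. Choice rules and costs

Players choose independently given the past. Roy considers two rules, which give action $k$ probability proportional to $e^{\lambda\pi_i^k}$ (the *exponential rule*) or, when payoffs are positive, to $(\pi_i^k)^\lambda$ (the *Luce rule*).

The *loss* of action $k$ is $\max\{\pi_i^0,\pi_i^1\}-\pi_i^k$. Call a rule *$\lambda$-logistic* if it is a fixed function of the player's perceived payoffs and chooses an action of loss $y$ with a probability $\sigma$ satisfying
$$\tfrac12e^{-2\lambda y}\le\sigma\le e^{-\lambda y}.\tag{1}$$
The exponential rule is $\lambda$-logistic. If all payoffs lie in $[B,2B]$, the Luce rule is $\lambda/(2B)$-logistic, by the mean value theorem applied to the logarithm.

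The *state* $X_t=(a(t-\zeta),\dots,a(t-1))$ is a finite irreducible Markov chain. Let $\mu$ be its stationary distribution. By the ergodic theorem, long run frequencies exist almost surely and do not depend on the initial history.

The *cost* of a finite path of play is the sum of the losses of all actions taken along it. There are $2^{nT}$ paths of $T$ periods from a given state, so (1) gives
$$\Pr(\text{a given path of } T \text{ periods and cost } y)\ge2^{-nT}e^{-2\lambda y},\tag{2}$$
$$\Pr(\text{the next } T \text{ periods cost at least } y)\le2^{nT}e^{-\lambda y}.\tag{3}$$

## 3. Externalities and the travelling wave

Fix $n\ge32$, and label actions so that the target profile is $(1,\dots,1)$. Choose $b\in\{\lceil\log_2n\rceil+1,\lceil\log_2n\rceil+2\}$ so that $R=n-b$ is even. Write $R=2h+6$ and $N=R-5=2h+1$. Then $h\ge10$. We place $R$ players on a *ring*, indexed modulo $R$, and refer to the other $b$ as *callers*.

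### 3.1. The payoffs

Let $s\in(0,1/10]$ be a constant, to be fixed in Lemma 3.3. Define $w_k$, for $k$ modulo $R$, by
$$w_1=1+s+\tfrac{s^2}2,\quad w_4=-1,\quad w_5=-s,\quad w_{h+5}=2s,\quad w_{h+6}=-s^2,$$
and $w_k=0$ otherwise. A profile has a *front* at $j$ if $(a_j,a_{j+1},a_{j+2})=(1,0,0)$. For a ring player $i$ put
$$f_i(a)=\sum_{j:\ a\text{ has a front at }j}w_{j-i}.$$
Then $|f_i|<3/2$. Since $w_0=w_{-1}=w_{-2}=0$, the function $f_i$ does not depend on $a_i$.

The callers have $2^b\ge2R+2$ joint actions. Label $2R$ of them by the *calls* $(i,+)$ and $(i,-)$, with $i$ on the ring, leaving the two constant ones unlabelled. At an unlabelled joint action the callers are *silent*.

Let $p_i(a)=\pm1$ if the call is $(i,\pm)$ and at least six ring players other than $i$ play $0$. Let $p_i(a)=0$ otherwise. For a constant $H\ge1$ define
$$g_i=f_i+Hp_i\ \text{ for ring players},\qquad g_i=0\ \text{ for callers}.\tag{4}$$
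This is a pure externality, and it vanishes at $(1,\dots,1)$ and at $(0,\dots,0)$. A nonzero term $Hp_i$, of either sign, is a *bonus*. A profile is *crowded* if at least six ring players play $0$. Bonuses are paid only at crowded profiles.

Until the end of Section 4, payoffs are
$$u=g+v,\qquad |v_i(a)|\le c\le\tfrac12\ \text{ for all } i,a.$$
Apart from bonuses, therefore, all payoffs lie in $[-2,2]$.

### 3.2. The wave

Put $r=s-s^2$ and $L=N+r$. For real $\tau$ let
$$\omega(\tau)=w_{\lfloor\tau\rfloor},\qquad Y(\tau)=\int_{\tau-L}^{\tau}\omega .$$

**LEMMA 3.1** *Modulo $R$, the function $Y$ has exactly four zeros: a point $\tau_1\in(-4,-3)$, the point $0$, and points $\tau_2,\tau_3\in(h+1,h+2)$ with $\tau_3-\tau_2>1/2$. They are distinct modulo $1$, and $Y$ is linear with nonzero slope near each. Moreover $Y(\tau)=\tau$ for $|\tau|\le r$, and $Y$ is negative exactly on $(\tau_1,0)\cup(\tau_2,\tau_3)$.*

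*Proof.* Let $S=\sum_kw_k=2s-s^2/2$. Since $R-L=5-r$, we have $Y(\tau)=S-\int_\tau^{\tau+5-r}\omega$. Thus $Y(-4+r)=S$ and $Y'(\tau)=\omega(\tau)-\omega(\tau+5-r)$. Over the following $R$ units, $Y$ is constant except on these intervals:

| Interval | Behavior of $Y$ | Final value |
|---|---|---|
| $[-4+r,-3+r]$ | slope $-w_1$ | $r-1$ |
| $[-1+r,r]$ | slope $1$ | $r$ |
| $[r,2]$ | increasing | $1+s+S$ |
| $[4,6]$ | decreasing | $S$ |
| $[h+r,h+1+r]$ | slope $-2s$ | $-s^2/2$ |
| $[h+1+r,h+2+r]$ | slope $s^2$ | $s^2/2$ |
| $[h+5,h+6]$ | slope $2s$ | $2s+s^2/2$ |
| $[h+6,h+7]$ | slope $-s^2$ | $S$ |

Hence $\tau_1=-4+r+S/w_1$, $\tau_2=h+1+r-s/4$ and $\tau_3=h+1+r+1/2$. Their fractional parts satisfy $0<r-s/4<r+S/w_1<r+1/2<1$. ■

Let $D=[\tau_1,0)\cup[\tau_2,\tau_3)$ modulo $R$. The *wave* is the ring profile $\bar a(\tau)$ in which $i$ plays $0$ exactly when $\tau-i\in D$. The *switching dates* of $i$ are the zeros of $Y(\cdot-i)$. By Lemma 3.1, each switching date belongs to a single player, and the ring has four of them per unit of time. Also, $|Y(\tau-i)|$ is at least a positive constant times the distance from $\tau$ to the switching dates of $i$.

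**LEMMA 3.2** *The profile $\bar a(\tau)$ is not crowded, and its only front is at $\lfloor\tau\rfloor$. It gives ring player $i$ the externality $g_i=\omega(\tau-i)$, which is zero whenever $i$ plays $0$. In every interval of length $L$, each ring player uses $0$ for a time at least $1/2$ and uses $1$ for a time at least $L-5$.*

*Proof.* Let $j=\lfloor\tau\rfloor$. The players using $0$ are $j+1$, $j+2$, $j+3$, possibly $j+4$, and possibly the isolated player $j+h+5$. This gives the first assertion. The second follows because $\omega$ vanishes on $D$.

The two arcs of $D$ are each longer than $1/2$, have total length less than $5$, and are more than $5$ apart. An interval of length $L$ omits an arc shorter than $5$, so it covers at least one of them. ■

The wave is thus consistent with learning from a memory of length $L$. Action $0$ has earned externality zero, and the average for action $1$ has the sign of $Y(\tau-i)$. The next lemma will show that errors of timing die out.

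**LEMMA 3.3** *For all sufficiently small $s>0$ there are $C$ and $\gamma\in(0,1)$ such that every solution of*
$$x_j=\sum_{k=1}^N(w_{-k}-w_{-k-1})\,x_{j-k}\qquad(j\ge N)\tag{5}$$
*satisfies $|x_j-\bar x|\le C\gamma^j\max_{0\le k<N}|x_k|$ for some constant $\bar x$.*

*Proof.* Among $w_{-N-1},\dots,w_{-1}$, the nonzero terms are $w_{-N-1}=-1$, $w_{-N}=-s$, $w_{-h-1}=2s$ and $w_{-h}=-s^2$. The characteristic polynomial is therefore
$$z^N-1+(z-1)(-s+2sz^h-s^2z^{h+1}).$$
At $s=0$ its roots are the $N$-th roots of unity. They are simple, so they move smoothly with $s$. The root $1$ does not move. A root $z(s)$ starting from $z_0\ne1$ satisfies
$$\frac{z'(0)}{z_0}=-\frac{(z_0-1)(2z_0^h-1)}N .$$
As $N=2h+1$, the numbers $z_0^{h+1}$ and $z_0^h$ are conjugate. The real part of the right side is thus $-(1-\operatorname{Re}z_0)/N<0$. For small $s>0$, all roots other than the simple root $1$ lie in the open unit disc, and the result follows. ■

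Fix such an $s$. Fix also $\theta\in(0,r/2)$ such that distinct switching dates are more than $4\theta$ apart.

### 3.3. Perceived payoffs near the wave

From now on, constants $C$ and those implicit in $O(\cdot)$ depend only on $n$. In particular, they do not depend on $H$. A term $o(1)$ tends to zero as $\zeta\to\infty$ with $n$ and $H$ fixed, uniformly in everything else.

Let $q=\zeta/L$. We give consecutive periods real *dates* spaced $1/q$ apart, with an arbitrary origin, so that a state covers $L$ units of time. The *discrepancy* of a set of dated periods is
$$\frac1q\Big(\#\{\text{periods whose ring profile differs from the wave}\}+H\cdot\#\{\text{periods with a bonus}\}\Big).$$
A state is *$\varepsilon$-regular* if its discrepancy is at most $\varepsilon$ for some choice of origin.

For a ring player $i$, let $\Sigma_i(\tau)$ be $1/q$ times the sum of $g_i$ over the $\zeta$ periods before date $\tau$. Let $\Sigma_i^0(\tau)$ be the part of this sum that comes from periods in which $i$ played $0$.

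**LEMMA 3.4** *There are $\varepsilon_1,\kappa_0>0$, depending only on $n$, such that the following hold for large $\zeta$. Suppose that $c\le\varepsilon_1$ and that the $\zeta$ periods before date $\tau$ have discrepancy $\delta\le\varepsilon_1$. Then, for every ring player $i$:*

*(i) $\Delta_i=\Sigma_i/m_i+O(|\Sigma_i^0|+c)+o(1)$ for some $m_i\in[1,L]$;*

*(ii) $|\Sigma_i-Y(\tau-i)|+|\Sigma_i^0|=O(\delta)+o(1)$;*

*(iii) if $i$ has no switching date within $\theta$ of $\tau$, then $|\Delta_i|>\kappa_0$ and $\Delta_i$ has the sign of $Y(\tau-i)$.*

*Proof.* Let $qm_i$ and $qm_i^0$ be the numbers of remembered uses of actions $1$ and $0$. If $\varepsilon_1\le1/4$, Lemma 3.2 gives $m_i\in[1,L]$ and $m_i^0\ge1/5$ for large $\zeta$. The memory omits at most $2^n$ periods of the state. Hence
$$\Delta_i=\frac{\Sigma_i-\Sigma_i^0}{m_i}-\frac{\Sigma_i^0}{m_i^0}+O(c)+o(1),$$
which gives (i).

In a period that agrees with the wave, $g_i$ is as in Lemma 3.2. Any other period contributes an error of at most $4/q$ to each sum, and a further $H/q$ if it carries a bonus. Replacing the integral $Y$ by a Riemann sum costs $o(1)$. This gives (ii).

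Part (iii) follows from (i), (ii) and Lemma 3.1 when $\varepsilon_1$ is small. ■

## 4. Convergence results

We show that leaving the wave costs at least a multiple of $\zeta/H$. We then show that, from a suitable class of states, reaching it costs the ring only a multiple of $\zeta/H^{3/2}$.

### 4.1. Staying near the wave

**PROPOSITION 4.1** *There are $\varepsilon,\rho,c_0>0$ and a positive integer $K$, depending only on $n$, with the following property. Let $H\ge1$ and $c\le c_0$, and let $\zeta$ be large in terms of $n$ and $H$. Then every path of $K\zeta$ periods that starts from an $\varepsilon$-regular state and costs at most $\rho\zeta/H$ ends in an $\varepsilon$-regular state. At every state on the path, at most five ring players have $\Delta_i\le\kappa_0$.*

*Proof.* Write $T=KL$. We shall choose $K$ large, then $\varepsilon<\varepsilon_1$ small, and then $\eta<\min\{\varepsilon,\kappa_0\}$ small. Put $c_0=\eta$ and $\rho=\eta^2/L$, and take $\zeta$ so large that all $o(1)$ terms are below $\eta$.

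Date the periods so that the initial state has discrepancy at most $\varepsilon$. After renumbering the ring cyclically, we may suppose that the path starts at a date in $(-1,0]$.

Call a period of the path *wild* if some ring player incurs a loss of at least $\eta$ in it, and *tame* otherwise. There are at most $\eta q/H$ wild periods. Together they contribute $O(\eta)$ to any discrepancy and to any of the sums $\Sigma_i,\Sigma_i^0$.

Say that a ring profile *fits* the date $\tau$ if it agrees with $\bar a(\tau)$ for every player with no switching date within $\theta$ of $\tau$. Such a profile is either $\bar a(\tau)$ or the wave profile on the other side of a switching date within $\theta$ of $\tau$. It is therefore not crowded, and it gives $g_i=0$ to every player using $0$. It also gives $g_i=0$ to a player within $\theta$ of her own switching date, since she plays $0$ in one of the two adjacent wave profiles and $g_i$ does not depend on her action.

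STEP 1. Let $\delta(\tau)$ be the discrepancy of all periods from the beginning of the initial state up to date $\tau$. As long as $\delta(\tau)\le\varepsilon_1$, Lemma 3.4(iii) shows that tame profiles fit their dates. It also shows that the players with $\Delta_i\le\kappa_0$ all use $0$ in a single fitting profile, so there are at most five of them.

Consider a switching date $\hat\tau$ of player $i$. Let $\delta$ be the discrepancy accumulated before the path enters $[\hat\tau-\theta,\hat\tau+\theta]$. Tame periods in this interval give her externality zero, as the wave does, whichever action she takes. They add nothing to the errors in Lemma 3.4(ii), which therefore remain $O(\delta+\eta)$ throughout the interval.

By Lemmas 3.4(i) and 3.1, she can disagree with the wave in a tame period only within $O(\delta+\eta)$ of $\hat\tau$. Passing a switching date thus multiplies $\delta+\eta$ by at most a constant. Consequently
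$$\delta(\tau)\le C^{\tau+2}\varepsilon.\tag{6}$$
If $\varepsilon$ is small in terms of $T$, this stays below $\varepsilon_1$ along the whole path. The last assertion of the proposition follows.

STEP 2. Every tame profile fits its date, so $\Sigma_i^0(\tau)=O(\eta)$ for all $i$ and all $\tau\ge L$.

Let $j\ge N+1$ be an integer, and let $\tau$ run through the dates of the path in $[j-\theta,j+\theta]$. Tame periods entering the sum $\Sigma_j$ carry externality $0$. The periods leaving it have dates within $\theta$ of $j-N-r$. Since $2\theta<r<1/2$, those that are tame have their front at $j-N-1$ and carry externality $w_{-N-1}=-1$. Hence
$$\Sigma_j(\tau)=\tau-j-x_j+O(\eta),\tag{7}$$
where we define $x_j=Y(\tau-j)-\Sigma_j(\tau)$ at the first date $\tau$ of the interval.

By (6) and Lemma 3.4(ii), $x_j=O(C^{j+2}\varepsilon)$, and we may assume $|x_j|<\theta/2$. By (7) and Lemma 3.4(i), in tame periods of this interval player $j$ uses $0$ before $j+x_j-O(\eta)$ and uses $1$ after $j+x_j+O(\eta)$. The front therefore moves from $j-1$ to $j$ at date $j+x_j$, up to an error $O(\eta)$.

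STEP 3. Let $j\ge2N+2$. Delaying by $x_{j-k}$ the arrival of the front at $j-k$ changes $\Sigma_j$ by $x_{j-k}(w_{-k-1}-w_{-k})$. The sum that defines $x_j$ contains the arrivals with $k=1,\dots,N$, and no others. Thus $(x_j)$ satisfies (5) up to an error $O(\eta)$.

The initial values $x_{N+2},\dots,x_{2N+1}$ are $O(\varepsilon)$, with a constant independent of $T$. Compare $(x_j)$ with the exact solution having these initial values. Lemma 3.3 gives a number $\bar x$ such that
$$|x_j-\bar x|\le C\gamma^j\varepsilon+C_T\eta,$$
where $C_T\ge1$ depends only on $n$ and $T$.

STEP 4. Put $\xi=\gamma^T\varepsilon+C_T\eta$. During the last $2L$ units of the path, the front is at $\lfloor\tau-\bar x\rfloor$, except in wild periods and during a time $O(\xi)$. During the last $L$ units we therefore have
$$\Sigma_i(\tau)=Y(\tau-\bar x-i)+O(\xi),\qquad\Sigma_i^0(\tau)=O(\eta).$$
By Lemmas 3.4(i) and 3.1, tame profiles equal $\bar a(\tau-\bar x)$ except during a time $O(\xi)$. After a shift of origin by $\bar x$, the final state has discrepancy at most $C'\xi$, with $C'$ depending only on $n$.

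Choose $K$ large enough that $C'\gamma^T\le1/2$. Then choose $\varepsilon$ as required in Steps 1 and 2, and finally $\eta$ with $C'C_T\eta\le\varepsilon/2$. ■

### 4.2. Reaching the wave

Put $\kappa=H^{-4}$. A state is *restless* if at least six ring players have $\Delta_i\le\kappa$. It is *clean* if at most $\kappa\zeta$ of its periods carry a bonus.

**PROPOSITION 4.2** *There are $H_0$ and $C_1$, depending only on $n$, with the following property. Let $H\ge H_0$, and let $\zeta$ be large in terms of $n$ and $H$. From every clean restless state there is a path of at most $3\zeta$ periods that ends in an $\varepsilon$-regular state and costs at most $(C_1H^{-3/2}+6nc)\zeta$.*

*Proof.* A caller never loses more than $2c$. We may therefore prescribe the calls freely at a total cost of at most $6nc\zeta$. It remains to count the losses of ring players, each of which is at most $2H+4$.

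Number periods from $0$, and let $J$ be a set of six ring players with $\Delta_i(0)\le\kappa$. The *old* bonuses, those in the initial state, have total absolute value at most $H^{-3}\zeta$.

We construct the path in five steps. The first three will take at most $8n\zeta/H\le\zeta/4$ periods in all, for large $H$ and $\zeta$. In them, every bonus is either $+H$ to a player using $0$ or $-H$ to a player using $1$.

STEP 1. For $2\lceil H^{-3/2}\zeta\rceil$ periods the callers are silent, and the ring alternates between all playing $1$ and all playing $0$.

The first $2\lceil H^{-3}\zeta\rceil$ periods cost $O(H^{-2}\zeta)$. After them, old bonuses affect each perceived payoff by at most $1$, so each loss is at most $6$. The step costs $O(H^{-3/2}\zeta)$. The bound of $1$ on the effect of old bonuses holds at all later times too, because these periods are remembered for as long as any old one is.

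STEP 2. Let $k_2=\lceil65n\zeta/H^2\rceil$. For each $i\in J$ in turn, the whole ring plays $0$ for $k_2$ periods under the call $(i,+)$. Then $i$ alone on the ring plays $1$ for $k_2$ periods under the call $(i,-)$.

Each action is remembered at least $H^{-3/2}\zeta$ times, so perceived payoffs are $O(H^{1/2})$. This step also costs $O(H^{-3/2}\zeta)$.

STEP 3. Each ring player is called for $k_3=\lceil7\zeta/H\rceil$ consecutive periods, the members of $J$ last. Every ring player takes an action of zero loss. The sign of the call is $+$ if the called player uses $0$, and $-$ if she uses $1$. We must check that these bonuses are actually paid.

We first claim that each $i\in J$ plays $0$ throughout this step. Let $e$ be the point of $[-2,2]$ nearest to $\pi_i^0(0)$. Let $V^k(t)$ be the sum of $u_i-e$ over the remembered periods in which $i$ played $k$. Initially,
$$V^1(0)\le H^{-3}\zeta,\qquad V^0(0)\ge-H^{-3}\zeta.\tag{8}$$
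Indeed, if $\pi_i^0(0)\le2$, then $\pi_i^1(0)\le e+\kappa$. Otherwise $e=2$, and only old bonuses can make $V^1$ positive. Likewise $V^0(0)\ge0$ if $\pi_i^0(0)\ge-2$. Otherwise $e=-2$, and only old bonuses can make $V^0$ negative.

At any time in this step, the memory differs from the initial memory in at most $16n\zeta/H+2^n$ periods. Apart from bonuses, each of them changes $V^k$ by at most $4$. The bonuses of Step 2 have lowered $V^1$ and raised $V^0$ by at least $65n\zeta/H$, and later bonuses act in the same directions. By (8),
$$\max\{V^1,-V^0\}\le2H^{-3}\zeta+4\Big(\frac{16n\zeta}H+2^n\Big)-\frac{65n\zeta}H<0$$
for large $\zeta$. Hence $\pi_i^1<e<\pi_i^0$, which proves the claim.

Every ring player outside $J$ thus receives all her $k_3$ bonuses. Once a player has done so,
$$\Delta_i\le6-Hk_3/\zeta\le-1,\tag{9}$$
and she plays $0$ for the rest of the step. There are at least six ring players outside $J$, so the members of $J$ receive their bonuses as well. At the end of the step, (9) holds on the whole ring.

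STEP 4. We now place bonuses in memory so that forgetting them will produce the wave. For each ring player choose a Lipschitz function $\phi_i:[0,1]\to[-5,12]$ with $\phi_i(0)=12$, $\phi_i(1)=0$ and $\phi_i\le5$ on $[1/2,1]$, such that
$$\phi_i(y)=\begin{cases}5&\text{if }\bar a_i(Ly)=0,\\-5&\text{if }\bar a_i(Ly)=1,\end{cases}\tag{10}$$
outside finitely many intervals of total length at most $\varepsilon/(2LR)$. These functions depend only on $n$.

The step lasts $\zeta$ periods. In the first and last of them the ring plays $1$ and the callers are silent. In all others the ring plays $0$, and its members take turns at receiving $+H$, $-H$ or nothing. We choose the amounts so that the total paid to $i$ in the first $t$ periods of the step is
$$\zeta\big(12-\phi_i(t/\zeta)\big)+O(H).\tag{11}$$
This is possible once $H$ exceeds $R$ times the Lipschitz constants: at each turn, take the amount that brings the total closest to its target.

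In the first half of the step, Steps 1–3 are still remembered and (11) is at least $-O(H)$. Thus $\Delta_i\le-1+o(1)$, as in (9). In the second half, (11) is at least $7\zeta-O(H)$, so $\pi_i^0\ge4-o(1)$. Meanwhile $\pi_i^1\le3$ as long as the first period of the step is remembered. Losses therefore occur in only $O(1)$ periods, and the step costs $O(H)$.

STEP 5. For $\zeta$ periods the callers are silent and every ring player takes an action of zero loss.

After $t$ of these periods, the bonuses that $i$ remembers all belong to action $0$, and by (11) they total $\zeta\phi_i(t/\zeta)+O(H)$. Except in the last $O(1)$ periods she also remembers a use of action $1$, so $|\pi_i^1|\le2$.

If $\phi_i(t/\zeta)=5$, then $\pi_i^0\ge3-o(1)$ and she plays $0$. If $\phi_i(t/\zeta)=-5$, then $\pi_i^0\le-3+o(1)$ and she plays $1$. By (10), the final state has discrepancy at most $\varepsilon/2+o(1)$. Adding the costs of the five steps completes the proof. ■

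Near the wave, every bonus requires a mistake, and about $\zeta/H$ mistakes are needed to disturb the averages. At a restless state, a much smaller intervention holds six players at action $0$ while the remaining bonuses are paid at no loss to the ring. This difference drives the selection.

### 4.3. The stationary distribution

For $a^*\in A$, let $F(a^*)$ be the long run frequency of periods in which more than $\lceil\log_2n\rceil+7$ players depart from $a^*$.

**THEOREM 4.1** *Let $n\ge32$ and $a^*\in\{0,1\}^n$. There are a pure externality $g$, vanishing at $a^*$ and at the opposite profile, and positive constants $c,\kappa,\lambda_0,\zeta_0$, depending only on $n$, such that the following holds. Suppose that payoffs are $g+v$ with $|v_i(a)|\le c$ for all $i$ and $a$, that the choice rules are $\lambda$-logistic with $\lambda\ge\lambda_0$, and that $\zeta_0\le\zeta<\infty$. Then, for all beliefs without experience,*
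$$F(a^*)\le2ne^{-\kappa\lambda}.$$

*Proof.* Label actions so that $a^*=(1,\dots,1)$, and take $g$ from (4). Fix $H\ge H_0$ so large that $\kappa=H^{-4}\le\kappa_0$ and $C_1H^{-3/2}\le\rho/(16H)$. Put $\beta=\min\{\rho/(2H),\kappa^2\}$, and fix $c\le\min\{c_0,1/2\}$ with $48nc\le\beta$. Take $\zeta_0\ge4\kappa/\beta$ large enough for both propositions.

We work with the stationary chain $(X_t)_{t\in\mathbb Z}$. The factors below that do not involve $\lambda$ are at most exponential in $\zeta$. A single choice of $\lambda_0$ therefore absorbs them for all $\zeta\ge\zeta_0$.

STEP 1. Let $\Omega$ be the set of clean restless states. From any of them, the path of Proposition 4.2 costs at most $\rho\zeta/(8H)$. By (2), it has probability at least
$$P=2^{-3n\zeta}e^{-\lambda\rho\zeta/(4H)}.$$
Let $\Lambda=\lfloor2^{-nK\zeta-1}e^{\lambda\rho\zeta/H}\rfloor$. By (3), with probability at least $1/2$ each of the next $\Lambda$ blocks of $K\zeta$ periods costs at most $\rho\zeta/H$. By Proposition 4.1, no restless state then occurs in those blocks.

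Let $E_t$ be the event that $X_t\in\Omega$ and that $X_{t'}\notin\Omega$ for $t+3\zeta\le t'<t+\Lambda$. We have shown that $\Pr(E_t)\ge\mu(\Omega)P/2$. Among any $\Lambda$ consecutive values of $t$, the event $E_t$ holds for at most $3\zeta$. Stationarity gives $\Pr(E_t)\le3\zeta/\Lambda$, and so
$$\mu(\Omega)\le\frac{6\zeta}{P\Lambda}\le e^{-\lambda\beta\zeta}.\tag{12}$$

STEP 2. Let $\mathcal U$ be the set of states that are not clean, and $\mathcal Z$ the set of states containing no bonus. Call $t$ an *entry* if $X_t\in\mathcal U$ and the latest earlier visit to $\mathcal U\cup\mathcal Z$ was to $\mathcal Z$. Define an *exit* by interchanging $\mathcal U$ and $\mathcal Z$. Entries and exits alternate, so they have the same stationary probability $Q$.

If $t$ is an entry, then $X_t$ contains more than $\kappa\zeta$ bonuses. They were all paid since the last visit to $\mathcal Z$, hence from clean states. A bonus paid from a state that is not restless involves a loss greater than $\kappa$, because six ring players must play $0$. So either one of the preceding $\zeta$ states lies in $\Omega$, or the preceding $\zeta$ periods cost more than $\kappa^2\zeta$. By (12) and (3),
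$$Q\le(\zeta+2^{n\zeta})e^{-\lambda\beta\zeta}.$$

From any state, $\zeta$ periods in which the callers are silent and the ring takes actions of zero loss lead to $\mathcal Z$. Their cost is at most $2nc\zeta$. Started in $\mathcal U$, this path contains an exit. Hence, by (2),
$$\mu(\mathcal U)\,2^{-n\zeta}e^{-4\lambda nc\zeta}\le\zeta Q.$$
It follows that $\mu(\mathcal U)\le e^{-\lambda\beta\zeta/4}$.

STEP 3. Every restless state lies in $\Omega\cup\mathcal U$. From a state that is not restless, a crowded profile requires a player with $\Delta_i>\kappa$ to choose $0$. By (1), this has probability at most $ne^{-\kappa\lambda}$. Crowded profiles thus have stationary probability at most
$$2e^{-\lambda\beta\zeta/4}+ne^{-\kappa\lambda}\le2ne^{-\kappa\lambda}.$$
At any other profile, at most $b+5\le\lceil\log_2n\rceil+7$ players use $0$. ■

## 5. Long run outcomes in Prisoners' Dilemmas and other games

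The bound on $v$ in Theorem 4.1 is only a choice of scale.

**COROLLARY 5.1** *Let $\Gamma$ be any game with $n\ge32$ players and two actions each, and let $a^*\in A$.*

*(i) For each of the exponential and Luce rules, there are a strategically equivalent game and a number $\zeta_0$ such that*
$$\lim_{\lambda\to\infty}\ \sup_{\zeta_0\le\zeta<\infty}F(a^*)=0.$$
*The convergence is exponentially fast in $\lambda$.*

*(ii) For the exponential rule and any $\lambda_*,\eta>0$, the equivalent game can be chosen so that $F(a^*)\le\eta$ whenever $\lambda\ge\lambda_*$ and $\zeta_0\le\zeta<\infty$.*

*Proof.* Let $v$ be the payoffs of $\Gamma$, and take $W>0$ with $|v_i(a)|\le cW$ for all $i,a$. The exponential rule with parameter $\lambda$ in the game $v+Wg$ generates the same play as the exponential rule with parameter $W\lambda$ in $g+v/W$. Theorem 4.1 gives (i) for this rule, and gives (ii) when $W$ is large.

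For the Luce rule, use the game $v+Wg+3W(H+2)$. Dividing by $W$ does not affect the rule, and puts all payoffs in $[B,2B]$ with $B=2H+4$. The added constant affects no loss. The resulting rule is therefore $\lambda/(2B)$-logistic for $g+v/W$, and the theorem applies. ■

Following Dawes (1980), an *$n$-player Prisoners' Dilemma* is a game in which defection strictly dominates cooperation for every player, while every player strictly prefers universal cooperation to universal defection.

**COROLLARY 5.2** *Fix the exponential or the Luce rule. Every Prisoners' Dilemma with $n\ge32$ players is strategically equivalent to two Prisoners' Dilemmas $\Gamma^C$ and $\Gamma^D$ with the following property. The long run frequency of periods in which at least $n-\lceil\log_2n\rceil-7$ players cooperate in $\Gamma^C$, respectively defect in $\Gamma^D$, tends to one as $\lambda\to\infty$, uniformly over all sufficiently large finite $\zeta$.*

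*Proof.* Apply Corollary 5.1(i) to universal cooperation and to universal defection. Strategic equivalence preserves dominance. The externality $g$ vanishes at both profiles, so their ranking is preserved too. ■

The game $\Gamma^C$ is fixed while $\zeta$ and $\lambda$ vary. Its unique Nash equilibrium is in strictly dominant strategies. Yet the frequency of that equilibrium tends to zero along every sequence of finite parameters with $\zeta\to\infty$ and $\lambda\to\infty$, however fast memory grows relative to rationality.

## 6. The case $\zeta=\infty$

Suppose now that players remember the entire history. The next result holds for any number of players and any externalities.

**PROPOSITION 6.1** *Let $\zeta=\infty$ and $0<\lambda<\infty$. Let $\psi$ be the identity under the exponential rule and the logarithm under the Luce rule. Suppose that, for some $d>0$,*
$$\psi(u_i(0,a_{-i}))-\psi(u_i(1,a_{-i}))\ge d\quad\text{for all }a_{-i}.$$
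*Then, almost surely,*
$$\liminf_{t\to\infty}\frac1t\sum_{t'=1}^ta_i(t')\le\frac1{1+e^{\lambda d}}.$$

*Proof.* Drop the index $i$. After $t$ periods, let $M^k$ be the number of uses of action $k$, let $\sigma^k$ be its next choice probability, and let $U^k$ be its expected payoff against the others' next choices. Perceived payoffs stay within the range of $u_i$, so $\sigma^k$ is bounded away from zero. Almost surely, so is $M^k/t$ for large $t$. Put
$$z_t=\log\frac{\sigma^1}{\sigma^0}=\lambda\big(\psi(\pi^1)-\psi(\pi^0)\big),\qquad y_t=\log\frac{M^1}{M^0},\qquad x_t=z_t-y_t.$$
These are eventually bounded and have increments $O(1/t)$. In this proof, constants may depend on the game and on $\lambda$.

Let $\nu^k=t\sigma^k/M^k$. Then $\nu^1/\nu^0=e^{x_t}$, and $1$ is a weighted average of $\nu^0$ and $\nu^1$. Hence $\nu^k=1+O(|x_t|)$. Also $\nu^1-\nu^0$ has the sign of $x_t$ and absolute value at least $1-e^{-|x_t|}$.

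Up to $O(t^{-2})$, the conditional expected increments of $y_t$ and $z_t$ are
$$\frac{\nu^1-\nu^0}t\qquad\text{and}\qquad\frac\lambda t\Big[\nu^1\psi'(\pi^1)(U^1-\pi^1)-\nu^0\psi'(\pi^0)(U^0-\pi^0)\Big].\tag{13}$$
The martingale parts converge almost surely, since their conditional variances are summable.

With $\nu^0=\nu^1=1$, the bracket in (13) is at most $-d-z_t/\lambda$ under the exponential rule. Under the Luce rule it is at most $(U^0/\pi^0)(e^{-d-z_t/\lambda}-1)$.

Consider a realization on which the martingale parts converge and the conclusion fails. Then $y_t\ge-\lambda d+\delta$ eventually, for some $\delta>0$. By the preceding bounds there is $\delta'>0$ such that, for large $t$, the expected increment of $x_t$ is at most $-\delta'/t$ whenever $|x_t|\le\delta'$.

Every late stay of $x_t$ in $[-\delta',\delta']$ is therefore finite, and during it $x_t$ cannot rise by $\delta'/4$. The increments tend to zero, so eventually either $x_t>\delta'/2$ always or $x_t\le-\delta'/2$ always. By (13), $y_t$ then tends to $+\infty$ or to $-\infty$. This contradicts its boundedness. ■

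The proof rests on a simple fact. When a player's current probabilities equal her remembered frequencies, new data correct her comparison of the two actions, whatever the externalities. With finite memory, old data leave at the same time and can outweigh this correction. In the wave, every switch is caused by departing data.

## 7. A discussion on the scope of the results

The externalities are large relative to the incentives and treat players asymmetrically. They are not monotone, so one player's cooperation may harm another. We make no claim about linear public goods games, or about any other prescribed form of externality.

The theorem concerns long run frequencies, and gives no useful bound on how quickly they are approached. It also does not assert that the stationary distribution is concentrated on the wave. Other persistent patterns may exist, but the proof shows that those with many departures from the target carry little weight.

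Finally, the construction uses two actions per player, a common cognitive bound, and a logarithmic number of callers whose behavior is left unspecified. We do not know whether the number of exceptions can be made independent of $n$. Nor do we know whether cooperation can prevail in a two-player Prisoners' Dilemma when $\zeta\to\infty$ before $\lambda\to\infty$.

## 8. Conclusion

Roy asked what distinguishes a dilemma in which learners cooperate from one in which they do not. In large two-action games, incentives alone cannot supply the answer under his rule. Suitable pure externalities make any profile the long run outcome, up to logarithmically many players, for all sufficiently long finite memories and high degrees of rationality. The dependence on externalities survives arbitrarily large samples of every action. Infinite memory, on the other hand, forces the frequency of a strictly dominated action back to a low level infinitely often.
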